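# On the succinctness of lax and strict connectives in modal team logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In team semantics, the splitting disjunction and the diamond each have a lax and a strict version. In modal team logic with unrestricted Boolean negation, the choice among these four connectives has no effect on which bisimulation-invariant properties are definable. We show that its effect on formula length is non-elementary. For each of the four connectives we give invariant formulas of length $O(k)$, over four propositions, whose shortest equivalents without that connective have length a tower of exponentials of height $k\pm O(1)$. This holds even if the other three connectives are all available. With unboundedly many propositions, the gaps are at least exponential already at modal depth four. The proofs use multiparty communication arguments. They need modalities, and the propositional case remains open.

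## 1. Introduction

In *team semantics*, which goes back to Hodges [Hod97], formulas are evaluated on sets of assignments or worlds. Väänänen [Vää08] brought it to modal logic, and Müller [Mül14] added the Boolean negation ${\sim}$ to obtain *modal team logic* MTL.

There are two established ways to lift disjunction to teams. The *lax* splitting $\vee$ covers a team by two subteams, while the *strict* splitting $\dot\vee$ partitions it. Likewise, the lax diamond $\Diamond$ picks at least one successor of every world, while the strict diamond $\dot\Diamond$ picks exactly one. The distinction is due to Galliani [Gal12]; see Hella et al. [HKMV15] for the modal version. It can change expressive power: first-order inclusion logic corresponds to a fixed point logic under lax semantics [GH13], and to existential second-order logic under strict semantics [GHK13].

Lück and Vilander [LV19] studied the succinctness of propositional team logic with both splittings side by side. For the five atoms of dependency that they consider, the choice makes no difference. With either splitting, the atoms need exponential length in the existential fragment and have polynomial length once ${\sim}$ is freely available. They also prove a general result: a local formula of the existential fragment keeps its meaning when every $\dot\vee$ is replaced by $\vee$.

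This replacement is unsound in the presence of negation. The formula $\top\mathbin{\dot\vee}(\mathrm{NE}\wedge{\sim}(\mathrm{NE}\mathbin{\dot\vee}\mathrm{NE}))$ just says that the team is non-empty, but its lax counterpart is unsatisfiable. The example does not exclude a more careful translation, which suggests the following question.

> *If negation is unrestricted, and a property is definable with lax as well as with strict connectives, can the choice matter for the length of the definition?*

We answer it for modal team logic, the largest logic treated in [LV19]. There, bisimulation invariance takes over the role of locality. By a theorem of Kontinen et al. [KMSV15], every invariant formula is equivalent to a Boolean combination of classical formulas. Translations therefore exist in all directions, and only their cost is in question.

Earlier methods do not seem to determine this cost. Lück [Lüc19] proved the same non-elementary hardness of satisfiability under lax and under strict semantics, so his result does not tell them apart. The lower bounds obtained from density [LV19] and from dimension [HLSV14, LV19, HLV24, HHV25] concern logics in which Boolean negation is absent or restricted. Results on uniform definability [Yan17, Bar24] exclude translations that replace a connective by a fixed scheme, whereas we allow arbitrary translations. We know of no earlier succinctness gap between lax and strict connectives under unrestricted negation.

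| Connective | Length with it | Lower bound with the other three |
|---|---|---|
| lax diamond $\Diamond$ | $O(n+k)$ | $\Omega(\exp_{k+2}(n))$ |
| strict diamond $\dot\Diamond$ | $O(n+k)$ | $\Omega(\exp_{k+2}(n))$ |
| lax splitting $\vee$ | $O(n+k)$ | $\Omega(\exp_k(n))$ |
| strict splitting $\dot\vee$ | $O(n+k)$ | $\Omega(\exp_k(n)^{1/4})$ |

*Table 1. Each row concerns one invariant formula of modal depth $k+3$ with $n+2$ propositions. Here $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. In every row, a Boolean combination of classical formulas of length $\exp_{k+5}(n+O(1))$ suffices.*

**Contribution.** We show that none of the four connectives can be eliminated at elementary cost in favour of the other three (see Table 1). In particular, on invariant formulas, MTL under lax semantics and MTL under strict semantics are each non-elementarily more succinct than the other. The lower bounds persist if the target logic is given arbitrary atoms about the cardinality of the team. So the advantage of the strict connectives does not come only from their ability to count worlds.

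Section 2 defines the logics. Section 3 proves the lower bounds. The underlying observation is that a proper subteam carries no information about the worlds that it omits. Subteams thus resemble the players in the "number on the forehead" model of communication [CFL83], and the connectives determine how their messages can be combined. Section 4 adds the upper bound and classifies the sixteen logics given by the four connectives.

We use several ideas from earlier work. The single-world quantifiers and the recursive comparison of worlds are adapted from Lück [Lüc19]. Lemma 3.5 is a variant of the lower bounds for addressing functions in multiparty communication [NW93, BGKL03]. Lemma 3.11 uses a conditioning familiar from entropy proofs for set disjointness [Raz92, RY20].

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. A *team* in a Kripke structure $(W,R,V)$ is a set $T\subseteq W$, and $RT$ is the set of successors of its worlds. The letter $\alpha$ denotes formulas of classical modal logic in negation normal form, including $\top$ and $\bot$. The set of worlds of $T$ that satisfy $\alpha$ is $T_\alpha$.

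**Definition 2.1.** Let $\mathcal C=\{\vee,\dot\vee,\Diamond,\dot\Diamond\}$ and $\Sigma\subseteq\mathcal C$. The logic $\mathrm{MTL}(\Sigma)$ is the closure of the classical formulas under ${\sim}$, $\wedge$, $\Box$, the operators $\langle\alpha\rangle$, and the connectives in $\Sigma$. The connectives ${\sim}$ and $\wedge$ are Boolean, and

$$
\begin{aligned}
T\vDash\alpha&\iff T_\alpha=T,\\
T\vDash\Box\psi&\iff RT\vDash\psi,\\
T\vDash\langle\alpha\rangle\psi&\iff S\vDash\psi\text{ for some $S$ with }T\setminus T_\alpha\subseteq S\subseteq T,\\
T\vDash\psi\vee\theta&\iff S\vDash\psi\text{ and }U\vDash\theta\text{ for some $S,U$ with }S\cup U=T,\\
T\vDash\psi\mathbin{\dot\vee}\theta&\iff S\vDash\psi\text{ and }T\setminus S\vDash\theta\text{ for some }S\subseteq T,\\
T\vDash\Diamond\psi&\iff S\vDash\psi\text{ for some $S\subseteq RT$ containing a successor of each }w\in T,\\
T\vDash\dot\Diamond\psi&\iff f(T)\vDash\psi\text{ for some $f\colon T\to W$ with $(w,f(w))\in R$ for all }w\in T.
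\end{aligned}
$$

The common base $\mathrm{MTL}(\emptyset)$ only contains constructions on which the two semantics agree. Classical formulas have the same meaning under both, and $\langle\alpha\rangle\psi$ is equivalent to $\alpha\vee\psi$ as well as to $\alpha\mathbin{\dot\vee}\psi$. So $\mathrm{MTL}(\{\vee,\Diamond\})$ is the usual MTL, and $\mathrm{MTL}(\{\dot\vee,\dot\Diamond\})$ is MTL under strict semantics.

The *length* of a formula is its number of symbols, where a proposition counts as one symbol. Its *modal depth* is the nesting depth of $\Box$, $\Diamond$ and $\dot\Diamond$.

**Definition 2.2.** Two teams are *$k$-bisimilar* if every world of either team is $k$-bisimilar to a world of the other. A formula of modal depth $k$ is *invariant* if it has the same truth value on any two $k$-bisimilar teams.

This is the same as invariance under full bisimulation. Indeed, unravelling $k$-bisimilar teams and cutting them off at depth $k$ gives fully bisimilar teams, and the cut does not affect formulas of depth $k$.

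**Proposition 2.3** ([KMSV15, Proposition 2.8])**.** *Every $\mathrm{MTL}(\{\vee,\Diamond\})$-formula is invariant.*

We abbreviate $\mathrm{NE}:={\sim}\bot$, $\mathsf E\alpha:={\sim}\neg\alpha$, $\psi\to\theta:={\sim}(\psi\wedge{\sim}\theta)$ and $[\alpha]\psi:={\sim}\langle\alpha\rangle{\sim}\psi$. Following [Lüc19], we quantify over single worlds by

$$\exists_\alpha\psi:=\langle\alpha\rangle\big(\mathsf E\alpha\wedge[\alpha](\mathsf E\alpha\to\psi)\big),\qquad\forall_\alpha\psi:={\sim}\exists_\alpha{\sim}\psi .$$

Note that $\psi$ occurs only once in each.

**Lemma 2.4.** *$T\vDash\exists_\alpha\psi$ if and only if $(T\setminus T_\alpha)\cup\{w\}\vDash\psi$ for some $w\in T_\alpha$.*

*Proof.* Such a team is a witness for $\langle\alpha\rangle$. Conversely, a witness contains some $w\in T_\alpha$, and $[\alpha]$ ranges over its subteam $(T\setminus T_\alpha)\cup\{w\}$. ∎

## 3. Non-elementary lower bounds for the four connectives

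We state the bounds first, and spend the rest of the section proving them. All implicit constants are absolute.

**Theorem 3.1.** *Let $n\ge2$, $k\ge0$ and $\circ\in\mathcal C$. There is an invariant formula $\varphi_\circ\in\mathrm{MTL}(\{\circ\})$ of length $O(n+k)$ and modal depth $k+3$, with $n+2$ propositions, such that every equivalent $\mathrm{MTL}(\mathcal C\setminus\{\circ\})$-formula has length*

1. *$\Omega(\exp_{k+2}(n))$, if $\circ$ is $\Diamond$ or $\dot\Diamond$,*
2. *$\Omega(\exp_k(n))$, if $\circ$ is $\vee$,*
3. *$\Omega(\exp_k(n)^{1/4})$, if $\circ$ is $\dot\vee$.*

*These bounds hold even if equivalence is only required on the teams of one finite acyclic structure $\mathcal M$, which depends on $n$ and $k$.*

### 3.1. The separating formulas

Fix $n$ and $k$. Let $\Lambda_0$ be the set of assignments to $p_0,\dots,p_n$, and let $\Lambda_{j+1}$ consist of the subsets of $\Lambda_j$ of size $\lfloor|\Lambda_j|/2\rfloor$. Since $\binom{2t}{t}\ge2^{t+1}$ for $t\ge3$, induction gives $|\Lambda_j|\ge2\exp_{j+1}(n)$. We call the elements of $\Lambda:=\Lambda_{k+1}$ *values*. Thus

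$$|\Lambda|\ge\exp_{k+2}(n).\tag{1}$$

The structure $\mathcal M$ has the following worlds.

- For $j\le k+1$ and $v\in\Lambda_j$, there are worlds $v^{\mathrm L}$ and $v^{\mathrm R}$. If $j=0$, they have no successors and interpret $p_0,\dots,p_n$ as $v$ does. Otherwise their successors are the worlds $u^{\mathrm L}$, respectively $u^{\mathrm R}$, for $u\in v$.
- For $v\in\Lambda$, there is a *holder* $h_v$, whose only successor is $v^{\mathrm L}$.
- For $Y\subseteq\Lambda$, there is an *entry* $e_Y$, whose successors are the $v^{\mathrm R}$ with $v\in Y$.
- For $X\subseteq\Lambda$, $\mathcal E\subseteq\mathcal P(\Lambda)$ and $i\in[3]$, there is a *root* $w^i(X,\mathcal E)$ with *label* $i$. Its successors are the $h_v$ with $v\in X$ and the $e_Y$ with $Y\in\mathcal E$. We omit the label if it is $1$.

A further proposition $\ell$ is true exactly in the worlds $v^{\mathrm L}$ and the holders. All roots with label $i$ have one fixed valuation that satisfies $\rho_i$, where $\rho_1:=p_0$, $\rho_2:=\neg p_0\wedge p_1$ and $\rho_3:=\neg p_0\wedge\neg p_1$. Propositions are false wherever we have not specified them.

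Consider the following $\mathrm{MTL}(\emptyset)$-formulas:

$$
\begin{aligned}
\mathsf{eq}_0&:=\textstyle\bigwedge_{i=0}^n{\sim}(\mathsf Ep_i\wedge\mathsf E\neg p_i),\\
\mathsf{eq}_{j+1}&:=\Box\,\forall_\ell\exists_{\neg\ell}\,\mathsf{eq}_j,\\
\mathsf{match}&:=\Box(\forall_\ell\exists_{\neg\ell}\,\mathsf{eq}_{k+1}\wedge\forall_{\neg\ell}\exists_\ell\,\mathsf{eq}_{k+1}),\\
\mathsf{miss}&:={\sim}\Box\,\exists_{\neg\ell}\,\mathsf{match}.
\end{aligned}
$$

**Lemma 3.2.** *A team $\{h_v\mid v\in X\}\cup\{e_Y\}$ satisfies $\mathsf{match}$ if and only if $X=Y$. A team of roots $\{w(X_c,\mathcal E_c)\mid c\in J\}$ satisfies $\mathsf{miss}$ if and only if $\bigcup_{c\in J}X_c\notin\bigcup_{c\in J}\mathcal E_c$.*

*Proof.* For $u,v\in\Lambda_j$, we claim that $\{u^{\mathrm L},v^{\mathrm R}\}\vDash\mathsf{eq}_j$ exactly if $u=v$. This is clear for $j=0$. For $j>0$, Lemma 2.4 and the induction hypothesis show that the formula expresses $u\subseteq v$, and we have $|u|=|v|$. Hence $\mathsf{match}$ expresses $X\subseteq Y$ and $Y\subseteq X$. The statement on $\mathsf{miss}$ follows by Lemma 2.4. ∎

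Let $\mathsf N_j$ be the strict splitting of $j$ copies of $\mathrm{NE}$, which says that the team has at least $j$ worlds. Put

$$\mathsf{dist}:=[\top]\Big(\big((\mathsf N_1\wedge{\sim}\mathsf N_2)\to\mathsf{miss}\big)\wedge\big((\mathsf N_2\wedge{\sim}\mathsf N_3)\to{\sim}\mathsf{miss}\big)\Big).$$

The formulas of Theorem 3.1 are

$$
\begin{aligned}
\varphi_\Diamond&:=\Diamond\,\forall_{\neg\ell}\,\mathsf{match},\\
\varphi_{\dot\Diamond}&:=\exists_{\rho_1}\exists_{\rho_2}\exists_{\rho_3}\,\dot\Diamond\,\exists_{\neg\ell}\,\mathsf{match},\\
\varphi_\vee&:=\mathsf{miss}\vee\mathsf{miss},\\
\varphi_{\dot\vee}&:=\langle\top\rangle\Big(\mathsf{dist}\wedge\mathsf{miss}\wedge\big((\mathsf{miss}\wedge\mathsf N_2)\mathbin{\dot\vee}(\mathsf{miss}\wedge\mathsf N_2)\big)\Big).
\end{aligned}
$$

Each has length $O(n+k)$ and modal depth $k+3$.

**Lemma 3.3.** *The four formulas are invariant over all Kripke structures.*

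*Proof.* Proposition 2.3 covers $\varphi_\Diamond$ and $\varphi_\vee$. For the other two, let $T$ and $T'$ be $(k+3)$-bisimilar.

The formula $\varphi_{\dot\Diamond}$ holds in $T$ exactly if there are $w_1,w_2,w_3\in T$, with $w_i$ satisfying $\rho_i$, and successors $u_i$ of $w_i$ such that $\{u_1,u_2,u_3\}\vDash\exists_{\neg\ell}\mathsf{match}$. Choose $(k+3)$-bisimilar worlds $w_i'\in T'$, and successors $u_i'$ of them that are $(k+2)$-bisimilar to $u_i$. By Proposition 2.3, these show that $T'\vDash\varphi_{\dot\Diamond}$.

Now let $S\subseteq T$ witness the outer operator of $\varphi_{\dot\vee}$. No two worlds of $S$ are $(k+3)$-bisimilar. Otherwise the invariant formula $\mathsf{miss}$ would agree on a pair and on one of its singletons, contrary to $\mathsf{dist}$. So any map $\pi\colon S\to T'$ that sends each world to a $(k+3)$-bisimilar one is injective. Moreover, $U$ and $\pi(U)$ agree on $\mathsf{miss}$ and $\mathrm{NE}$ for all $U\subseteq S$. The formula under the outer operator is built from these two by ${\sim}$, $\wedge$, $\langle\top\rangle$ and $\dot\vee$. Hence it also holds in $\pi(S)$. ∎

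From now on, $\varphi$ is a formula without $\circ$ that agrees with $\varphi_\circ$ on $\mathcal M$. One splitting and one diamond always remain available. At the cost of a constant factor, we may therefore assume that $\varphi$ is built from literals by ${\sim}$, $\wedge$, $\Box$ and $\mathcal C\setminus\{\circ\}$.

Let $s$ be the number of subformulas of $\varphi$. The *type* $\mathrm{tp}(S)$ of a team $S$ is the set of subformulas true in $S$. A subformula is *modal* if it begins with $\Box$, $\Diamond$ or $\dot\Diamond$. A split is *proper* if both parts are proper subteams.

**Lemma 3.4.** *For teams $T$ of roots in which a fixed set of labels occurs, the following data determine $\mathrm{tp}(T)$:*

- *(a) which modal subformulas are true in $T$,*
- *(b) which subformulas are true in some proper subteam of $T$,*
- *(c) which splitting subformulas are witnessed by a proper split of $T$.*

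*Proof.* We use induction on subformulas. Literals are determined by the labels and modal subformulas by (a). The Boolean cases are immediate. A split not covered by (c) has $T$ as one part, and the induction hypothesis applies to this part. If the split is strict, the other part is empty. If it is lax, the other part is either $T$ again or is covered by (b). ∎

### 3.2. Random tables and blind bits

We will evaluate $\varphi$ on random teams. An *experiment* consists of the following independent and uniformly distributed variables:

- *indices* $x_1,\dots,x_K\in[m]$,
- *tables* $f_i\colon[m]^{J_i}\to\{0,1\}$ for $i\in[r]$, where each $J_i\subseteq[K]$ is a fixed non-empty set.

We say that $f_i$ is a table *on* $J_i$. Its *answer* is $g_i:=f_i((x_c)_{c\in J_i})$. The vector $g$ of answers is uniform on $\{0,1\}^r$. We write $\Pr_u$ for probability conditioned on $g=u$.

A *bit* is a function from outcomes to $\{0,1\}$. It is *blind for $f_i$* if, as a function, it does not depend on $f_i$, or there is a $c\in J_i$ such that it does not depend on $x_c$. Different blind bits may ignore different variables. Even so, a small number of them reveals almost nothing about the answer.

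**Lemma 3.5.** *Let $G$ be an event determined by at most $L$ bits that are blind for $f_i$, where $L\ge1$. If $u$ and $u'$ differ only in coordinate $i$, then*

$$|\Pr\nolimits_u[G]-\Pr\nolimits_{u'}[G]|\le\delta:=2^{r+1}\sqrt{L/m}.$$

*Proof.* Let $G'$ be the event that $G$ holds and $g_j=u_j$ for all $j\ne i$. The added conditions do not depend on $f_i$. The left-hand side equals $2^r\,|\mathbb E[\mathbf 1_{G'}(-1)^{g_i}]|$.

Fix all variables except $f_i$ and the $x_c$ with $c\in J_i$. Put $D=[m]^{J_i}$ and $N=|D|$. For each choice of $f_i$, the event $G'$ becomes a subset $G'(f_i)$ of $D$. A bit that ignores $f_i$ becomes a fixed function on $D$. Each of the other bits ignores a fixed coordinate, so it becomes one of $2^{N/m}$ functions. Thus $G'(f_i)$ ranges over a fixed family $\mathcal G$ of at most $2^{LN/m}$ sets.

For each $H\in\mathcal G$, the sum $\sum_{x\in H}(-1)^{f_i(x)}$ consists of at most $N$ independent uniform signs. The largest absolute value among $|\mathcal G|$ such sums has expectation at most $\sqrt{2N\ln(2|\mathcal G|)}$, by the maximal inequality for sub-Gaussian variables [BLM13, Section 2.5]. As $\ln(2|\mathcal G|)\le2LN/m$, we obtain

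$$\big|\mathbb E[\mathbf 1_{G'}(-1)^{g_i}]\big|\le\frac1N\,\mathbb E\max_{H\in\mathcal G}\Big|\sum_{x\in H}(-1)^{f_i(x)}\Big|\le2\sqrt{L/m}.$$

Averaging over the fixed variables completes the proof. ∎

If the sets of tables visible to the bits are nested, the error can be removed by passing to suitable outcomes.

**Lemma 3.6.** *Suppose that each of at most $L$ bits has a rank in $\{0,\dots,r\}$, and that bits of rank $j$ are blind for $f_{j+1},\dots,f_r$. If $m\ge2^{4r+2}L$, then there are outcomes $z(u)$, for $u\in\{0,1\}^r$, such that*

- *$z(u)$ has the answer vector $u$,*
- *the value at $z(u)$ of each bit of rank $j$ depends only on $u_1,\dots,u_j$.*

*Proof.* Let $Z_j$ be the tuple of bits of rank at most $j$. Call a value of $Z_r$ *$u$-good* if it occurs at an outcome with answers $u$. For $j<r$ and $\sigma\in\{0,1\}^j$, call a value of $Z_j$ *$\sigma$-good* if, for both $b\in\{0,1\}$, it extends to a $\sigma b$-good value of $Z_{j+1}$. Put

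$$\varepsilon_j:=\max_u\Pr\nolimits_u[Z_j\text{ is not $u_1\cdots u_j$-good}].$$

Then $\varepsilon_r=0$. Fix $j<r$ and $u$, and let $G_b$ be the event that $Z_j$ has no $u_1\cdots u_jb$-good extension. If $u'$ is $u$ with coordinate $j+1$ set to $b$, then $\Pr_{u'}[G_b]\le\varepsilon_{j+1}$. For one $b$ we have $u'=u$. For the other, Lemma 3.5 applies, since the bits of $Z_j$ are blind for $f_{j+1}$. Hence $\varepsilon_j\le2\varepsilon_{j+1}+\delta$.

Since $\delta\le2^{-r}$, we get $\varepsilon_0\le(2^r-1)\delta<1$. So some value of $Z_0$ is good for the empty word. Starting from it, choose good extensions along the binary tree of all words $\sigma$. At the leaf $u$, let $z(u)$ be an outcome with answers $u$ that realizes the chosen value of $Z_r$. ∎

### 3.3. Lower bounds for the diamonds

Here one table suffices. Let $m=\lfloor|\Lambda|/2\rfloor$, and identify two disjoint sets $I_1,I_2\subseteq\Lambda$ with $[m]$. Put $D=\{\{a,b\}\mid a\in I_1,\ b\in I_2\}$. The indices are $v_1\in I_1$ and $v_2\in I_2$, and the table is a set $F\subseteq D$. The answer is $1$ exactly if $\{v_1,v_2\}\in F$.

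In both of the next proofs, we give a team on which the truth value of $\varphi$ equals the answer and is determined by at most $8s$ blind bits. Lemma 3.5 then yields $1\le4\sqrt{8s/m}$, that is, $m\le128s$.

**Lemma 3.7.** *If $\circ$ is $\Diamond$, then $|\Lambda|=O(s)$.*

*Proof.* Let $T$ consist of $w_1=w(\{v_1,v_2\},D)$ and $w_2=w(\emptyset,F)$. If the answer is $1$, then $\{h_{v_1},h_{v_2},e_{\{v_1,v_2\}}\}$ witnesses $\varphi_\Diamond$. Conversely, a witness contains a successor $e_Y$ of $w_2$. Then $Y\in F$, and $\mathsf{match}$ forces $Y\subseteq\{v_1,v_2\}$. So the answer is $1$.

Every proper subteam is independent of $F$ or of $v_1$, so the types of the proper subteams amount to $3s$ blind bits. The team $RT$ does not depend on $F$, so the truth value of each $\Box\psi$ is blind. The truth value of $\dot\Diamond\psi$ is a disjunction of three bits, according to whether $w_1$ picks $h_{v_1}$, $h_{v_2}$ or an entry. Each of these ignores $v_1$ or $v_2$. By Lemma 3.4, at most $6s$ blind bits determine $\mathrm{tp}(T)$. ∎

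**Lemma 3.8.** *If $\circ$ is $\dot\Diamond$, then $|\Lambda|=O(s)$.*

*Proof.* Let $T$ consist of

$$w_1=w^1(\{v_1\},\emptyset),\qquad w_2=w^2(I_1,F),\qquad w_3=w^3(\{v_2\},D).$$

To satisfy $\varphi_{\dot\Diamond}$, the three worlds must pick an entry $e_Y$ with $Y\in D$ and the holders of both elements of $Y$. Only $w_3$ has a holder for a value in $I_2$, and $w_1$ can only pick $h_{v_1}$. So $w_2$ has to pick $e_{\{v_1,v_2\}}$, which is possible exactly if the answer is $1$.

A proper subteam ignores $v_1$, $F$ or $v_2$, which gives $7s$ blind bits. Again $RT$ does not depend on $F$. Every witness for a formula $\Diamond\psi$ contains $h_{v_1}$, the only successor of $w_1$. This is also a successor of $w_2$, so the admissible successor teams do not depend on $F$ either. Thus each modal subformula gives one more blind bit, and Lemma 3.4 applies. ∎

### 3.4. Storing tables in a team

For the splittings, we need teams in which we can prescribe the subteams that satisfy $\mathsf{miss}$. At the same time, the modal subformulas must stay blind on the whole team.

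Let $I_1,\dots,I_K\subseteq\Lambda$ be disjoint. For non-empty $J\subseteq[K]$, a *$J$-set* consists of one value from $I_c$ for each $c\in J$. Given values $v_c\in I_c$ and a family $F_J$ of $J$-sets for each such $J$, define

$$\mathcal E_c:=\mathcal P(\Lambda)\setminus\bigcup_{J\ni c}F_J,\qquad w_c:=w(\{v_c\},\mathcal E_c).$$

For $J\subseteq[K]$ let $T_J:=\{w_c\mid c\in J\}$, and let $T:=T_{[K]}$. Note that $T_J$ does not depend on $v_c$ if $c\notin J$.

**Lemma 3.9.**

1. *For $J\ne\emptyset$, we have $T_J\vDash\mathsf{miss}$ if and only if $\{v_c\mid c\in J\}\in F_J$.*
2. *The truth value in $T$ of a modal subformula is a disjunction of at most $2^K$ conditions with the following property. For every non-empty $J\subsetneq[K]$, each condition ignores $F_J$ or ignores some $v_c$ with $c\in J$.*

*Proof.* For $c\in J$, a $J$-set is absent from $\mathcal E_c$ exactly if it lies in $F_J$. So the first part follows from Lemma 3.2.

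If $J\ne[K]$, then every $J$-set belongs to $\mathcal E_c$ for any $c\notin J$. Hence $RT$ consists of the holders $h_{v_c}$ and the entries $e_Y$ with $Y\notin F_{[K]}$. This settles the case $\Box\psi$.

For $\Diamond\psi$ we take one condition for each $H\subseteq[K]$. It says that there is a family $\mathcal E\subseteq\mathcal P(\Lambda)\setminus F_{[K]}$ that meets $\mathcal E_c$ for every $c\notin H$, such that

$$\{h_{v_c}\mid c\in H\}\cup\{e_Y\mid Y\in\mathcal E\}\vDash\psi .$$

For $\dot\Diamond\psi$ we require instead that $\mathcal E=\{Y_c\mid c\notin H\}$ for some choice of $Y_c\in\mathcal E_c$. In both cases, the formula is true exactly if one of the conditions holds.

Apart from $F_{[K]}$, the condition for $H$ involves only the $v_c$ with $c\in H$ and the $\mathcal E_c$ with $c\notin H$. If $J\subseteq H$, it therefore ignores $F_J$. Otherwise it ignores $v_c$ for $c\in J\setminus H$. ∎

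We call these conditions the *modal bits*. The *subteam bits* are the truth values of the subformulas in the teams $T_J$ with $J\subsetneq[K]$. In total there are at most

$$L:=s\,2^{K+1}$$

modal and subteam bits.

### 3.5. From lax to strict splitting

A lax split can combine two subteams that each omit a single world. A strict split has to pair such a subteam with the omitted world. We show that a short formula without $\vee$ cannot tell whether one or two of these subteams satisfy $\mathsf{miss}$.

**Lemma 3.10.** *If $\circ$ is $\vee$, then $|\Lambda|<\exp_2(4s+5)$.*

*Proof.* Put $q=4^s$, $K=4q^2+1$ and $m=2^{5K}$. Then $Km\le2^{6K}\le\exp_2(4s+5)$. If the claim fails, we can therefore choose disjoint sets $I_1,\dots,I_K\subseteq\Lambda$ and identify each with $[m]$.

Consider the experiment with indices $v_1,\dots,v_K$ and a table $f_a$ on $J_a:=[K]\setminus\{a\}$ for each $a\in[K]$. Let $F_{J_a}=f_a^{-1}(1)$, and let all other $F_J$ be empty. By Lemma 3.9, the non-empty subteams that satisfy $\mathsf{miss}$ are the $T_{J_a}$ with $g_a=1$. Hence

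$$T\vDash\varphi\iff\text{at least two answers are }1.\tag{2}$$

The error in Lemma 3.5 is $\delta=2\sqrt{2s}\cdot2^{-K}\le2q\,2^{-K}$. Since $4q^2K<K^2<2^K$, we have $K\delta<1/(2q)$.

Define the *colour* of $a$ as $\kappa_a:=(\mathrm{tp}(T_{J_a}),\mathrm{tp}(\{w_a\}))$. There are at most $q$ colours. Let $\beta$ be the tuple of all modal bits and all subteam bits with $|J|\le K-2$. The bits of $\beta$ are blind for every table. The bits of $\kappa_a$ are blind for every table except $f_a$.

The pair $(\beta,\{\kappa_a\mid a\in[K]\})$ determines the data of Lemma 3.4. This is clear for (a) and (b). For (c), recall that $\varphi$ has only strict splittings. A proper strict split either has the parts $T_{J_a}$ and $\{w_a\}$ for some $a$, or has two parts of size at most $K-2$. So there is a set $\mathcal A$ such that

$$T\vDash\varphi\iff(\beta,\{\kappa_a\mid a\in[K]\})\in\mathcal A .$$

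Let $G_b$ be the event that $(\beta,\{\kappa_a\mid a\ne b\})\in\mathcal A$. It is determined by bits that are blind for $f_b$. Call $b$ *lonely* if no other element of $[K]$ has the colour $\kappa_b$. If $b$ is not lonely, then $G_b$ holds exactly if $T\vDash\varphi$.

Identify answer vectors with subsets of $[K]$. For $a\ne b$ we obtain

$$
\begin{aligned}
\Pr\nolimits_{[K]}[\kappa_a=\kappa_b]
&\le\Pr\nolimits_{\{a,b\}}[\kappa_a=\kappa_b]+(K-2)\delta\\
&\le\Pr\nolimits_{\{a,b\}}[G_b]+(K-2)\delta\\
&\le\Pr\nolimits_{\{a\}}[G_b]+(K-1)\delta\\
&\le\Pr\nolimits_{\{a\}}[b\text{ is lonely}]+K\delta .
\end{aligned}
$$

The first step applies Lemma 3.5 once for each table other than $f_a$ and $f_b$, and the third applies it to $f_b$. The second and fourth steps use (2): the formula $\varphi$ is always true under the answers $\{a,b\}$, and always false under the answers $\{a\}$.

Now average over all ordered pairs $a\ne b$. In every outcome, at least $K^2/q-K$ of these pairs have equal colours, by the Cauchy–Schwarz inequality. Also, at most $q$ elements are lonely. Therefore

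$$\frac3{4q}\le\frac1q-\frac1{K-1}\le\frac q{K-1}+K\delta<\frac1{4q}+\frac1{2q},$$

a contradiction. ∎

### 3.6. From strict to lax splitting

In the converse direction, we arrange the worlds in a row and let $\varphi_{\dot\vee}$ look for a cut whose two sides both satisfy $\mathsf{miss}$. This is an instance of set intersection. We will see that lax splits can only compare the first and last positions at which certain events occur.

For a set $A$ of integers, we write $A_{<i}=\{a\in A\mid a<i\}$, and similarly $A_{>i}$ and $A_{\ge i}$. A pair $(A,B)$ of such sets *crosses* a pair $(A',B')$ *at $i$* if

$$i\in A\cap B',\qquad A_{<i}=A'_{<i},\qquad B_{>i}=B'_{>i}.$$

**Lemma 3.11.** *Let $C$ be a set of $r$ integers, and let $Z$ be a set of pairs $(A,B)$ of disjoint subsets of $C$. If no member of $Z$ crosses a member of $Z$, then $|Z|\le2^{3r/2}$.*

*Proof.* Assume $Z\ne\emptyset$, and let $(A,B)$ be uniform on $Z$. Let $A_i$ and $B_i$ be the indicators of $i\in A$ and $i\in B$, and put $W_i=(A_{<i},B_{>i})$. Since there is no crossing, each value of $W_i$ forces $A_i=0$ or forces $B_i=0$. So the Shannon entropies satisfy $H(A_i\mid W_i)+H(B_i\mid W_i)\le1$.

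Apply the chain rule to $A$ in increasing order and to $B$ in decreasing order. As conditioning does not increase entropy,

$$H(A\mid B)+H(B\mid A)\le\sum_{i\in C}\big(H(A_i\mid W_i)+H(B_i\mid W_i)\big)\le r .$$

Hence $2\log_2|Z|=H(A)+H(B\mid A)+H(B)+H(A\mid B)\le3r$. ∎

**Lemma 3.12.** *If $\circ$ is $\dot\vee$, then $|\Lambda|\le\exp_2(O(s^4))$.*

*Proof.* Since $3>2^{3/2}$, there is an $r=\Theta(s^2)$ such that $K:=r+5$ satisfies

$$3^r>K^{6s}\,2^{3r/2}.\tag{3}$$

Let $C=\{3,\dots,K-3\}$, so that $|C|=r$. For $i\in C$, define the prefix $P_i=\{1,\dots,i\}$ and the suffix $Q_i=\{i+1,\dots,K\}$.

*Step 1: the teams.* We use two experiments.

- The first has indices $x_1,\dots,x_K\in[m]$, where $m=2^{5r+2}L$, and a table $f_i$ on each $P_i$. Let $M$ be its number of outcomes.
- The second has indices $y_1,\dots,y_K\in[m']$, where $m'=2^{4r+2}LM$, and a table $f_i'$ on each $Q_i$.

We have $m=2^{O(K)}$ and $M\le m^K2^{rm^K}$. Thus $Kmm'\le\exp_2(O(K^2))=\exp_2(O(s^4))$. It suffices to derive a contradiction from $|\Lambda|\ge Kmm'$.

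Under this assumption, choose disjoint sets $I_c\subseteq\Lambda$, identify each with $[m]\times[m']$, and put $v_c=(x_c,y_c)$. Define the families of Section 3.4 as follows.

- $F_{P_i}$ consists of the $P_i$-sets whose first components are mapped to $1$ by $f_i$.
- $F_{Q_i}$ consists of the $Q_i$-sets whose second components are mapped to $1$ by $f_i'$.
- If $|J|=1$ or $J=[K]$, then $F_J$ consists of all $J$-sets.
- Every other $F_J$ is empty.

Let $A\subseteq C$ and $B\subseteq C$ be the sets of positions with answer $1$ in the first and the second experiment, respectively. By Lemma 3.9, every subteam of $T$ satisfies $\mathsf{dist}$. The subteams satisfying $\mathsf{miss}\wedge\mathsf N_2$ are $T$, the $T_{P_i}$ with $i\in A$, and the $T_{Q_i}$ with $i\in B$. Two disjoint ones must be a prefix and a suffix. Their union contains $w_1$ and $w_K$, so it satisfies $\mathsf{miss}$ exactly if it is $T$. Consequently,

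$$T\vDash\varphi\iff A\cap B\ne\emptyset.\tag{4}$$

*Step 2: one team for each pair $(A,B)$.* Fixing an outcome of the first experiment turns each modal or subteam bit into a bit of the second experiment. Doing this in all $M$ ways gives at most $LM$ bits. Order the tables $f_i'$ by increasing size of $Q_i$. Give the modal bits rank $0$, and give a subteam bit for $T_J$ the rank $|\{i\in C\mid Q_i\subseteq J\}|$. The suffixes form a chain, and $T_J$ ignores an index of every suffix not contained in $J$. Together with Lemma 3.9, this shows that Lemma 3.6 applies. It yields outcomes $z'(B)$ of the second experiment for all $B\subseteq C$.

Next, fixing one of the $2^r$ outcomes $z'(B)$ turns each modal or subteam bit into a bit of the first experiment. This gives at most $2^rL$ bits. We rank them in the same way using the prefixes, and Lemma 3.6 yields outcomes $z(A)$ for all $A\subseteq C$.

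Let $T(A,B)$ be the team given by $z(A)$ and $z'(B)$. The first application of the lemma lets us vary $B$ for any fixed $A$, and the second lets us vary $A$ for any fixed $B$. Hence:

- (i) All teams $T(A,B)$ satisfy the same modal subformulas.
- (ii) For $J\subsetneq[K]$, the type of $T(A,B)_J$ depends only on $J$, $\{i\in A\mid P_i\subseteq J\}$ and $\{i\in B\mid Q_i\subseteq J\}$.

*Step 3: what lax splits can detect.* The *gap* of a set $J\subsetneq[K]$ is the smallest interval containing $[K]\setminus J$. For $t\in[K]$, the *view at $t$* is the pair $(A_{<t},B_{\ge t})$. If $t$ lies in the gap of $J$, then $P_i\subseteq J$ implies $i<t$, and $Q_i\subseteq J$ implies $i\ge t$. By (ii), the view at $t$ then determines the type of $T_J$, where $T=T(A,B)$.

For subformulas $\psi$ and $\psi\vee\theta$, define the following subsets of $[K]$. Here $J$ and $J'$ range over proper subsets of $[K]$.

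- $\mathrm{Start}_\psi$ is the set of first points of gaps of sets $J$ with $T_J\vDash\psi$.
- $\mathrm{End}_\psi$ is the set of last points of these gaps.
- $\mathrm{Both}_{\psi\vee\theta}$ is the set of points lying in the gaps of both $J$ and $J'$, for some $J,J'$ with $J\cup J'=[K]$, $T_J\vDash\psi$ and $T_{J'}\vDash\theta$.

For each of these at most $3s$ sets, membership of $t$ is determined by the view at $t$. The *signature* of $(A,B)$ records the minimum and maximum of each set, or the fact that it is empty. There are at most $K^{6s}$ signatures.

We claim that the signature determines $\mathrm{tp}(T)$, and check the data of Lemma 3.4. Item (a) is constant by (i). For (b), some proper subteam satisfies $\psi$ exactly if $\mathrm{Start}_\psi\ne\emptyset$. For (c), recall that $\varphi$ has only lax splittings, and note that two sets with disjoint gaps always cover $[K]$. So $\psi\vee\theta$ is witnessed by a proper split exactly if

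$$\mathrm{Both}_{\psi\vee\theta}\ne\emptyset,\quad\text{or}\quad\min\mathrm{End}_\psi<\max\mathrm{Start}_\theta,\quad\text{or}\quad\min\mathrm{End}_\theta<\max\mathrm{Start}_\psi ,$$

where a comparison involving an empty set counts as false. This proves the claim.

*Step 4: splicing.* There are $3^r$ pairs of disjoint subsets of $C$. By (3), more than $2^{3r/2}$ of them share a signature. By Lemma 3.11, one of these pairs, $(A,B)$, crosses another, $(A',B')$, at some $i$.

Consider the pair $(A,B')$. Its view at $t$ equals that of $(A',B')$ for $t\le i$, and that of $(A,B)$ for $t>i$. So each of the sets of Step 3 for $(A,B')$ agrees with the corresponding set for $(A',B')$ up to $i$, and with the one for $(A,B)$ after $i$. Those two sets are both empty, or they have the same minimum and the same maximum. In the first case the spliced set is empty, and in the second it has that minimum and that maximum.

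Hence $(A,B')$ has the same signature as $(A,B)$, and $\varphi$ has the same truth value in $T(A,B')$ and $T(A,B)$. But $i\in A\cap B'$, while $A\cap B=\emptyset$. This contradicts (4). ∎

*Proof of Theorem 3.1.* The formulas of Section 3.1 have the stated length and depth, and they are invariant by Lemma 3.3. The lower bounds follow by combining (1) with Lemmas 3.7, 3.8, 3.10 and 3.12. ∎

**Remark 3.13.** The only fact about literals that we used is that their truth value in $T$ does not depend on the outcome. The number of worlds in $T$ does not depend on the outcome either. So Theorem 3.1 remains true if $\mathrm{MTL}(\mathcal C\setminus\{\circ\})$ is extended by arbitrary atoms whose truth depends only on the cardinality of the team.

## 4. Upper bounds and the classification

The normal form of Kontinen et al. [KMSV15, Theorem 3.4] shows that the towers in Theorem 3.1 have the right height, up to an additive constant. We include the size estimate.

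**Proposition 4.1.** *Every invariant $\mathrm{MTL}(\mathcal C)$-formula of modal depth $d$ with $r\ge1$ propositions is equivalent to a Boolean combination of classical formulas of length at most $\exp_{d+2}(r+O(1))$.*

*Proof.* Let $t_j$ be the number of $j$-bisimilarity classes of worlds. Then $t_0=2^r$ and $t_{j+1}=2^{r+t_j}$, and induction gives $4t_j\le\exp_{j+1}(r+2)$. Each class is defined by its classical characteristic formula. The maximal length $\lambda_j$ of these formulas satisfies $\lambda_0=O(r)$ and $\lambda_{j+1}=O(r+t_j\lambda_j)$, so $\lambda_j\le t_j^{O(1)}$.

A team is determined up to $d$-bisimilarity by the truth values of the formulas $\mathsf E\chi$, where $\chi$ ranges over the $t_d$ characteristic formulas. So an invariant formula is equivalent to a Boolean disjunctive normal form over the $\mathsf E\chi$. Its length is $O(2^{t_d}t_d\lambda_d)=2^{O(t_d)}$. ∎

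In particular, each $\varphi_\circ$ has an $\mathrm{MTL}(\emptyset)$-equivalent of length at most $\exp_{k+5}(n+O(1))$.

Say that $\mathrm{MTL}(\Sigma)$ *translates elementarily* into $\mathrm{MTL}(\Sigma')$ if there is a constant $h$ such that every invariant $\mathrm{MTL}(\Sigma)$-formula of length $N$ has an equivalent $\mathrm{MTL}(\Sigma')$-formula of length at most $\exp_h(N)$.

**Theorem 4.2.** *The sixteen logics $\mathrm{MTL}(\Sigma)$, for $\Sigma\subseteq\mathcal C$, define the same invariant properties. Moreover:*

1. *$\mathrm{MTL}(\Sigma)$ translates elementarily into $\mathrm{MTL}(\Sigma')$ if and only if $\Sigma\subseteq\Sigma'$. This holds already for formulas with four propositions.*
2. *If $\Sigma\not\subseteq\Sigma'$ and the number of propositions is unbounded, then $\mathrm{MTL}(\Sigma)$ is at least exponentially more succinct than $\mathrm{MTL}(\Sigma')$ on invariant formulas of modal depth four.*

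*Proof.* The first statement follows from Proposition 4.1. If $\Sigma\subseteq\Sigma'$, the identity is a translation. Otherwise pick $\circ\in\Sigma\setminus\Sigma'$. Then $\varphi_\circ\in\mathrm{MTL}(\Sigma)$ and $\mathrm{MTL}(\Sigma')\subseteq\mathrm{MTL}(\mathcal C\setminus\{\circ\})$. For $n=2$, Theorem 3.1 gives formulas of length $O(k)$ whose translations have length $\Omega(\exp_k(2)^{1/4})$. For $k=1$, it gives formulas of length $O(n)$ whose translations have length $\Omega(2^{n/4})$. ∎

## 5. Conclusion

For invariant formulas of modal team logic with unrestricted negation, the lax and strict connectives can all be exchanged for one another, but removing any one of them has non-elementary cost. This contrasts with the existential propositional fragment, where strict splitting can be removed from local formulas at no cost [LV19].

Our proofs need each world to carry far more information than the length of the formula. A single propositional assignment does not, so the method gives no superpolynomial bound for propositional team logic with unrestricted negation. Whether the two splittings are polynomially equivalent on local formulas of that logic remains open. So does the least modal depth at which a superpolynomial gap between them appears; by Theorem 4.2, it is at most four.
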